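# Near-Minimax Forecasting of Noisy State-Space Models with Unknown Nonexpansive Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a hidden state that evolves by an unknown nonexpansive map of Euclidean space plus martingale noise of variance at most $\tau^2$. The state is observed through an unknown scalar function in sub-Gaussian noise of level $\sigma\ge1$. This function is either a norm-bounded two-layer network, with the state kept in the unit ball, or an element of the unit ball of the Gaussian kernel space. When $\sigma^2(\tau^2+1/T)\le 1/16$, we prove that the minimax forecasting risk, averaged over $T$ steps and taken over all state dimensions, is
$$\big(\sigma^2(\tau^2+1/T)\big)^{2/5}$$
up to powers of $\log T$. No stationarity, mixing, observability or stability margin is assumed. The main step is a dimension-free entropy bound of order $\alpha^{-3}$ at scale $\alpha$, up to logarithms, for the signals of such models. Our forecaster is not computationally efficient.

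## 1 Introduction

A standard way to describe a non-stationary time series is to view it as a noisy measurement of a hidden dynamical system:
$$Y_t=h(S_t)+\epsilon_t,\qquad S_{t+1}=g(S_t)+\eta_{t+1}.\tag{1}$$
When $g$ and $h$ are known, forecasting is a filtering problem [Kalman, 1960]. Usually neither is known, and neither is the dimension of the state. How well can one then forecast from a single trajectory?

Kuznetsov and Mohri [2017] approached this question through learning theory. They bounded the forecasting error of a learned pair $(h,g)$ by its training error, a discrepancy, and a covering number of the class of pairs. Their algorithm combines state trajectories from a prescribed dictionary. The cost of learning $g$ from a rich class was left unresolved. The covering bound in their Appendix B has a right-hand side that does not involve the class of maps $g$. No such bound can hold in general, since an unrestricted $g$ can reproduce any bounded sequence.

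Most other guarantees assume linear dynamics [Bhaskar et al., 2013, Hazan et al., 2017, Ostrovskii, 2024] or an observed state [Foster et al., 2020, Ziemann et al., 2022]. For hidden nonlinear dynamics, McGoff and Nobel [2020] prove asymptotic results for families of zero entropy. Hall and Willett [2013] track a nonexpansive system whose map is known or belongs to a given finite family.

The closest work is that of Dogariu et al. [2025], continued by Galanti et al. [2026]. It treats noiseless nonexpansive systems with Lipschitz observations by an efficient algorithm. Its bounds depend on a condition number of a linear observer for the system. They are much stronger than ours when that number is small, but it can be exponential in the dimension.

We determine the minimax rate, up to logarithms, when $g$ ranges over *all* nonexpansive maps in all dimensions and $h$ ranges over either of two norm-bounded nonparametric classes. Put $\kappa=\tau^2+1/T$. For $\sigma\ge1$ and $\sigma^2\kappa\le1/16$, the time-averaged risk is of order $(\sigma^2\kappa)^{2/5}$. Thus forecasting escapes the curse of dimensionality, although $g$ is an arbitrary Lipschitz map whose arguments are never observed. Ignorance of the model does have a polynomial price: for linear $h$ and independent noises, a forecaster that knows the model achieves $(\sigma^2\kappa)^{1/2}$. We know of no earlier determination of this minimax rate, even for $\tau=0$.

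Section 2 defines the model. Section 3 states the upper and lower bounds and the entropy estimates behind them. Section 4 describes the forecaster. The statistical results are proved in Appendix A and the entropy estimates in Appendix B.

## 2 Preliminaries

The state space $\mathcal S$ is a closed convex subset of $\mathbb R^d$, with $d$ arbitrary and unknown, and $\Pi$ is the Euclidean projection onto $\mathcal S$. The data are generated by
$$Y_t=h(S_t)+\epsilon_t,\qquad S_{t+1}=\Pi\big(g(S_t)+\eta_{t+1}\big),\tag{2}$$
where $S_1\in\mathcal S$ is arbitrary and $g\colon\mathbb R^d\to\mathbb R^d$ is *nonexpansive*: $\|g(s)-g(s')\|\le\|s-s'\|$. We consider two settings.

- **(N)** $\mathcal S$ is the unit ball. The function $h$ is a finite convex combination of functions $s\mapsto\varphi(\langle w,s\rangle)$, where $\|w\|\le1$ and $\varphi\colon[-1,1]\to[-1,1]$ is 1-Lipschitz. This includes linear functions of norm at most one.
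- **(K)** $\mathcal S=\mathbb R^d$, so that (2) is exactly (1) and the state may be unbounded. The function $h$ has norm at most one in the reproducing kernel Hilbert space of $e^{-\|s-s'\|^2/2}$.

In both settings $|h|\le1$. We assume a filtration $(\mathcal F_t)$ such that $S_t$, $\eta_t$ and $Y_{t-1}$ are $\mathcal F_t$-measurable and
$$\mathbb E[\eta_{t+1}|\mathcal F_t]=0,\qquad \mathbb E[\|\eta_{t+1}\|^2|\mathcal F_t]\le\tau^2,\qquad \mathbb E[e^{x\epsilon_t}|\mathcal F_t]\le e^{x^2\sigma^2/2}\quad(x\in\mathbb R).$$
The noise laws may vary with time and with the past, and $\eta_{t+1}$ may depend on $\epsilon_t$. When convenient we continue the process beyond time $T$ with zero noise.

A forecaster computes $\widehat Y_t$ from $Y_1,\dots,Y_{t-1}$. Its risk is
$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\big(\widehat Y_t-h(S_t)\big)^2 .$$
This is its excess squared loss over an oracle that knows $h$ and sees the hidden state. It therefore also bounds the excess loss over the optimal filter.

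Our main tool measures how far the Gram matrix of a trajectory is from being Toeplitz. For $\mathbf x=(x_0,\dots,x_{n-1})$ in a real Hilbert space, define the *radius* and the *variation*
$$r(\mathbf x)=\max_t\|x_t\|,\qquad V(\mathbf x)=\frac1n\sum_{t,u=0}^{n-2}\big|\langle x_{t+1},x_{u+1}\rangle-\langle x_t,x_u\rangle\big|.$$
The variation is an $\ell_1$ analogue of the displacement rank of Kailath et al. [1979]. Along an orbit of a nonexpansive map, $\|x_t-x_{t+k}\|$ is nonincreasing in $t$, a fact familiar from nonlinear ergodic theory [Baillon, 1975]. So an orbit in the unit ball, centered at a fixed point, has $V=O(1)$.

Throughout, $n$ is a power of two, $\Lambda=\log_2(2n)$, and $[a,b)$ denotes an interval of integers. A *dyadic interval* is a subset of $[0,n)$ of the form $[pm,(p+1)m)$, with $p$ an integer and $m$ a power of two. For $\mathcal Y\subset\mathbb R^n$, we write $\mathcal N(\alpha,\mathcal Y)$ for the least number of Euclidean balls of radius $\alpha\sqrt n$ that cover $\mathcal Y$. The letters $C,c$ denote positive absolute constants.

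## 3 Theory

In the first two theorems, $\kappa=\tau^2+1/T$, and we assume $\sigma\ge1$ and $\sigma^2\kappa\le1/16$.

**Theorem 1.** *There is a forecaster, depending only on $T,\tau,\sigma$, such that for every model in setting (N) or (K),*
$$\mathcal R_T\le C\,(\sigma^2\kappa)^{2/5}\log^6(1/\kappa).$$

**Theorem 2.** *In each of the two settings, for every forecaster there is a model with*
$$\mathcal R_T\ge c\,(\sigma^2\kappa)^{2/5}/\sqrt{\log T}.$$
*The model has $d=O(T^2)$, i.i.d. $N(0,\sigma^2)$ observation noise, and an independent i.i.d. state noise consisting of rare bounded jumps. In setting (N), its function $h$ is linear and its projection is never active.*

To isolate the cost of learning, take setting (N) with $h=\langle w,\cdot\rangle$ and independent noises, and suppose that $g$ and $w$ are known. Following Hall and Willett [2013], set $\widehat s_1=0$, $\widehat Y_t=\langle w,\widehat s_t\rangle$ and $\widehat s_{t+1}=\Pi g(\widehat s_t+\gamma(Y_t-\widehat Y_t)w)$. For $\gamma\le1$, the error $e_t=\widehat s_t-S_t$ satisfies
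$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\gamma\,\mathbb E\langle w,e_t\rangle^2+\gamma^2\sigma^2+\tau^2 .$$
Summing with $\gamma=\sqrt\kappa/\sigma$ gives $\mathcal R_T\le2(\sigma^2\kappa)^{1/2}$. The drop in the exponent from $1/2$ to $2/5$ is thus caused by not knowing the model.

Theorem 1 rests on the following deterministic estimate. Let $\mathcal K_n(V)$ be the set of all sequences $(\langle w,x_t\rangle)_{0\le t<n}$, in any Hilbert space, with $\|w\|\le1$, $r(\mathbf x)\le1$ and $V(\mathbf x)\le V$.

**Theorem 3.** *For $V\ge1$ and $0<\alpha\le1$,*
$$\log\mathcal N(\alpha,\mathcal K_n(V))\le C\,V\alpha^{-3}\Lambda^{10}.$$

If the Gram matrix were Toeplitz, Fourier analysis would give entropy of order $\alpha^{-2}$ up to logarithms. Local Fourier analysis of nearly Toeplitz matrices is classical [Mallat et al., 1998]. The difficulty here is that the deviation from Toeplitz form may be concentrated on a few lags that change over time. We control it by the restricted isometry property of random circulant matrices.

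A noisy trajectory can have variation of order $\tau n$. Applying Theorem 3 to it directly would yield $\tau$ in place of $\tau^2$ in Theorem 1. The next result avoids this loss and also handles nonlinear $h$.

**Theorem 4.** *There are sets $\mathcal Y_n(W)\subset[-1,1]^n$, $W=1,2,\dots$, depending only on $n$ and $W$, with the following properties.*

*(i) For $0<\alpha\le1$, $\ \log\mathcal N(\alpha,\mathcal Y_n(W))\le C\,W\alpha^{-3}\Lambda^{13}$.*

*(ii) Suppose $\tau^2n\le1$. For every model in setting (N) or (K) and every window of $n$ consecutive times, there is a random integer $W$ with $\mathbb EW\le66\Lambda$ such that the signal $(h(S_t))$ on that window lies in $\mathcal Y_n(W)$ almost surely.*

The following examples indicate the scope of these results.

**Recurrent networks.** The map $g(s)=\mathrm{ReLU}(As+b)$ is nonexpansive when $\|A\|\le1$, and so is any composition of such maps. The bound does not depend on width or depth.

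**Trends and cycles.** Rotations and translations are nonexpansive. Setting (K) therefore allows hidden random walks with drift, combined with any number of cycles of unknown frequencies.

**Learning dynamics.** A gradient step on a convex function with $L$-Lipschitz gradient is nonexpansive for step sizes up to $2/L$. Hence (2) covers projected stochastic gradient descent, with constant step size, on an unknown objective.

**Observation-driven states.** The choice $\eta_{t+1}=\epsilon_tv$ gives the recursion $S_{t+1}=\Pi(g(S_t)+(Y_t-h(S_t))v)$. This is a discriminative state-space model in the sense of Kuznetsov and Mohri [2017], with $\tau=\sigma\|v\|$.

**Two limitations.** Let $g$ be the shift, so that $S_t$ runs through an orthonormal basis. A linear $h$ can vanish before time $T$ and equal $\pm1$ at time $T$, so averaging over time is necessary. A general 1-Lipschitz $h$ can produce any sequence in $\{\pm1/\sqrt2\}^T$, so some restriction on $h$ beyond Lipschitz continuity is also necessary.

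## 4 Algorithmic Solutions

Our forecaster aggregates over covers, in the manner of Yang and Barron [1999]. Let $n$ be the largest power of two with $n\le1/\kappa$, and put
$$\alpha=\min\{1,(\sigma^2\Lambda^{14}/n)^{1/5}\},\qquad\lambda=1/(4\sigma^2).$$
For each $W$, fix a minimal $\alpha$-cover $\mathcal C_W$ of $\mathcal Y_n(W)$, with centers clipped to $[-1,1]^n$. Let $\pi$ be the distribution that selects $W$ with probability $2^{-W}$ and then a uniform element of $\mathcal C_W$.

Divide time into consecutive windows of length $n$. In each window, with times relabeled as $[0,n)$, predict
$$\widehat Y_t=\sum_zp_t(z)z_t,\qquad p_t(z)\propto\pi(z)\exp\Big(-\lambda\sum_{u<t}(z_u-Y_u)^2\Big).\tag{3}$$
This procedure never estimates $g$, $h$, $d$ or the state. The covers are exponentially large, so it establishes the statistical rate only.

## 5 Conclusion

We found, up to logarithms, the minimax time-averaged forecasting risk for state-space models with arbitrary nonexpansive dynamics, in settings (N) and (K) and for $\sigma\ge1$. The rate does not depend on the state dimension. Three questions remain open: whether it can be attained in polynomial time, what the rate is as $\sigma\to0$, and whether the dependence on $\tau$ improves for Gaussian state noise.

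## A Proofs

We first define the sets in Theorem 4. Let $\mathcal M_n(W)$ consist of all $y\in[-1,1]^n$ of the form
$$y_t=y^*+\sum_{I\ni t}\langle w,x^I_t\rangle,\qquad |y^*|\le1,\quad\|w\|\le1.$$
Here $I$ ranges over dyadic intervals, $\mathbf x^I$ is a trajectory indexed by $I$, and we require
$$r(\mathbf x^I)\le2,\qquad\sum_I\big(r(\mathbf x^I)^2+V(\mathbf x^I)\big)\le W.$$
The variation of $\mathbf x^I$ is normalized by its own length $|I|$. Let $\mathcal U_n(W)$ be the set of sequences $(\varphi(y_t))_t$ with $y\in\mathcal M_n(W)$ and $\varphi\colon[-1,1]\to[-1,1]$ 1-Lipschitz. Let $\mathcal Y_n(W)$ be the convex hull of $\mathcal U_n(W)$.

Part (i) of Theorem 4 is proved in Appendix B. For part (ii) we reveal the noise one dyadic scale at a time, as in Lévy's construction of Brownian motion.

**Proof of Theorem 4(ii).** Let $\Phi$ be the identity in setting (N) and the canonical feature map of the kernel in setting (K). Put $U_t=\Phi(S_t)$, so that $\|U_t\|\le1$. Relabel the window as $[0,n)$.

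*Step 1: two independent copies.* Let $s,s'\in\mathcal S$, and let $\eta,\eta'$ be independent and centered, with second moments at most $\tau^2$. Then
$$\mathbb E\big\|\Phi(\Pi(g(s)+\eta))-\Phi(\Pi(g(s')+\eta'))\big\|^2\le\|\Phi(s)-\Phi(s')\|^2+2\tau^2.\tag{4}$$
In setting (N), this holds because $\Pi$ and $g$ are nonexpansive. In setting (K), we have $\|\Phi(s)-\Phi(s')\|^2=\psi(\|s-s'\|^2)$ with $\psi(x)=2-2e^{-x/2}$. This function is increasing, concave and 1-Lipschitz, so (4) follows from Jensen's inequality.

For $t\ge a$ and $u\ge b$, define
$$\mu_t^a=\mathbb E[U_t|\mathcal F_a],\qquad D^{a,b}(t,u)=\mathbb E[\|U_t\|^2|\mathcal F_a]+\mathbb E[\|U_u\|^2|\mathcal F_b]-2\langle\mu^a_t,\mu^b_u\rangle .$$
Thus $D^{a,b}(t,u)\in[0,4]$ is the mean squared distance between independent draws from the conditional laws of $U_t$ given $\mathcal F_a$ and of $U_u$ given $\mathcal F_b$.

Draw $(S_t,\eta_{t+1})$ and $(S_u,\eta_{u+1})$ independently from their conditional laws given $\mathcal F_a$ and $\mathcal F_b$, respectively. Given the two states, the two noises are independent. By the tower property they are centered, with second moments at most $\tau^2$. Hence (4) gives, almost surely,
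$$D^{a,b}(t+1,u+1)\le D^{a,b}(t,u)+2\tau^2.\tag{5}$$
Since $D^{a,a}(a,a)=0$ and $D^{a,a}(t,t)=2\mathbb E[\|U_t-\mu_t^a\|^2|\mathcal F_a]$, it follows that
$$\mathbb E\|U_t-\mu_t^a\|^2\le\tau^2(t-a).\tag{6}$$
We will also use that a real sequence $f_0,\dots,f_p$ with increments at most $2\tau^2$ satisfies
$$\sum_{i<p}|f_{i+1}-f_i|\le4\tau^2p+f_0-f_p.\tag{7}$$

*Step 2: the decomposition.* In setting (N), let $u^*$ be a fixed point of $\Pi\circ g$ in the unit ball, which exists by Brouwer's theorem. In setting (K), let $u^*=0$. Define $x_t^{[0,n)}=\mu_t^0-u^*$. For a dyadic interval $I=[b,b+m)$ with $b$ an odd multiple of $m$, define
$$x_t^I=\mu_t^b-\mu_t^{b-m}.$$
For all other $I$ put $\mathbf x^I=0$. All radii are at most 2. Since $\mu_t^t=U_t$, telescoping along the binary expansion of $t$ gives
$$U_t=u^*+\sum_{I\ni t}x_t^I.\tag{8}$$

*Step 3: the coarsest term.* Put $f_t=\mathbb E[\|U_t-u^*\|^2|\mathcal F_0]\in[0,4]$. Its increments are at most $2\tau^2$. In setting (N) this follows from (4) with $s'=u^*$ and $\eta'=0$, and in setting (K) we have $f_t=1$. Moreover,
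$$2\langle x^{[0,n)}_t,x^{[0,n)}_u\rangle=f_t+f_u-D^{0,0}(t,u).$$
By (5), (7) and $\tau^2n\le1$, each of the three terms has total variation at most 8 along any diagonal $u-t=k$. There are fewer than $2n$ diagonals. So $V\le24$ and $r^2+V\le28$ for this trajectory.

*Step 4: the terms of length $m<n$.* Let $I=[b,b+m)$ with $b$ an odd multiple of $m$, and put $a=b-m$. For $t\in I$, Jensen's inequality and (5) give
$$\|x_t^I\|^2\le D^{a,b}(t,t)\le D^{a,b}(b,b)+2\tau^2m.$$
Also $\mathbb ED^{a,b}(b,b)=\mathbb ED^{a,a}(b,b)\le2\tau^2m$. Hence $\mathbb E\,r(\mathbf x^I)^2\le4\tau^2m$, and the sum over the $n/(2m)$ values of $b$ is at most 2.

For the variation, we use the identity
$$2\langle x_t^I,x_u^I\rangle=\big(D^{a,b}+D^{b,a}-D^{a,a}-D^{b,b}\big)(t,u).\tag{9}$$
Fix a lag $0\le k<m$ and put $d_k(t)=\mathbb E\|U_t-U_{t+k}\|^2\in[0,4]$. Let $D$ be any of the four terms in (9), and let $e$ be the smaller of its two superscripts. For $b\le t\le b+2m$, the tower property, the Cauchy–Schwarz inequality and (6) give
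$$\big|\mathbb ED(t,t+k)-d_k(t)\big|=2\big|\mathbb E\langle U_t-\mu_t^e,\;U_{t+k}-\mu^e_{t+k}\rangle\big|\le8\tau^2m.$$
Together with (5) and (7), this yields
$$\mathbb E\sum_{t=b}^{b+2m-1}\big|D(t+1,t+k+1)-D(t,t+k)\big|\le24\tau^2m+d_k(b)-d_k(b+2m).$$
Over $b=m,3m,\dots,n-m$, the right-hand sides telescope to at most $12\tau^2n+4\le16$. By (9), each diagonal therefore contributes at most 32 in expectation, summed over $b$. There are fewer than $2m$ diagonals and the normalization is $1/m$, so $\sum_b\mathbb EV(\mathbf x^I)\le64$.

*Step 5: conclusion.* Let $W$ be the least positive integer that is at least $\sum_I(r(\mathbf x^I)^2+V(\mathbf x^I))$. Then $\mathbb EW\le29+66(\Lambda-1)\le66\Lambda$. By (8), $(\langle w,U_t\rangle)_t\in\mathcal M_n(W)$ for all $\|w\|\le1$ simultaneously. In setting (K), the signal is one of these sequences. In setting (N), it is a convex combination of their Lipschitz images. In both cases it lies in $\mathcal Y_n(W)$. ∎

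The next lemma is a standard aggregation bound, in a form that allows the signal to depend on past observation noise.

**Lemma 1.** *Let $\sigma\ge1$ and $y_t=h(S_t)$. On each window, the forecaster (3) satisfies*
$$\sum_t\mathbb E(\widehat Y_t-y_t)^2\le\mathbb E\inf_z\Big[6\|z-y\|_2^2+32\sigma^2\log\frac1{\pi(z)}\Big].$$

*Proof.* Write $\delta_t=z_t-y_t\in[-2,2]$, and define
$$Z_t=\sum_z\pi(z)e^{-\lambda\sum_{u<t}(\delta_u^2-2\delta_u\epsilon_u)},\qquad Z'=\sum_z\pi(z)e^{-\lambda\sum_{u<n}(\delta_u^2/2+2\delta_u\epsilon_u)}.$$
The normalized summands of $Z_t$ are the weights $p_t(z)$. Since $2\lambda^2\sigma^2=\lambda/2$, the sub-Gaussian assumption gives $\mathbb EZ'\le1$ and
$$\mathbb E[Z_{t+1}/Z_t\,|\,\mathcal F_t]\le\sum_zp_t(z)e^{-\lambda\delta_t^2/2}\le1-\frac\lambda4(\widehat Y_t-y_t)^2.$$
The last step uses $e^{-x}\le1-x/2$ on $[0,1]$ and convexity of the square. Therefore
$$\mathbb E\log Z_n\le-\frac\lambda4\sum_t\mathbb E(\widehat Y_t-y_t)^2,\qquad\mathbb E\log Z'\le0.$$
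On the other hand, $\log Z_n+\log Z'\ge2\log\pi(z)-\frac32\lambda\|z-y\|_2^2$ for every $z$. Take the supremum over $z$ and then expectations. ∎

**Proof of Theorem 1.** We have $1/(2\kappa)\le n\le T$ and $\tau^2n\le1$. By Theorem 4, on each window some $z\in\mathcal C_W$ satisfies $\|z-y\|_2^2\le\alpha^2n$ and $\log(1/\pi(z))\le CW\alpha^{-3}\Lambda^{13}$. There are at most $2T/n$ windows, so Lemma 1 gives
$$\mathcal R_T\le12\alpha^2+C\sigma^2\alpha^{-3}\Lambda^{14}/n.$$
If $\alpha<1$, this is at most $C(\sigma^2\Lambda^{14}/n)^{2/5}$. If $\alpha=1$, the same bound follows from $\mathcal R_T\le4$. Finally, $\Lambda\le C\log(1/\kappa)$ and $28/5\le6$. ∎

**Proof of Theorem 2.** We store random signs in a delay line whose weights rise and fall slowly. Shifting the line changes distances very little, and a shrinking auxiliary coordinate absorbs the change. Set
$$q=\lfloor(16\sigma^2\kappa)^{-1/5}\rfloor,\quad m=q^2,\quad N=q^3+m,\quad L=2\lceil\sigma^2q^2\rceil,\quad\theta^2=\frac{c_0}{m\sqrt{\log T}},\quad\nu=\frac1{32N},$$
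where $c_0\le1/32$ is chosen below. The assumptions imply $q\ge1$, $T\ge16$, and
$$\frac1{256\kappa}\le q^3L\le\frac1{4\kappa}\le\frac T4,\qquad L\theta^2\le\frac{\sigma^2}8.\tag{10}$$

*Step 1: orbits that carry random signs.* For $0\le j\le2T$, let $\xi_i^j$ be independent uniform signs for $-m<i\le q^3$, and let $\xi^j_i=0$ for $i>q^3$. With $a_k=(1-|k|/m)_+$, define for $i\ge0$
$$u_i^j=\theta\,(a_k\xi^j_{i+k})_{|k|<m},\qquad z_i^j=\Big(u_i^j,\ \sqrt{\nu(N-i)_+}\;e_{j,i}\Big),$$
where the $e_{j,i}$ are orthonormal. Then $\|z_i^j\|^2\le\theta^2m+\nu N\le1/16$, and $z_i^j=0$ for $i\ge N$. The norm $\|u_i^j\|$ is nonincreasing in $i$ and does not depend on the signs.

For distinct pairs $(j,i)$ and $(j',i')$,
$$\langle u^j_{i+1},u^{j'}_{i'+1}\rangle-\langle u_i^j,u_{i'}^{j'}\rangle=\theta^2\sum_k(a_{k-1}^2-a_k^2)\,\xi^j_{i+k}\xi^{j'}_{i'+k}.\tag{11}$$
The nonzero products are independent uniform signs, because each involves a sign that is absent from the products with smaller $k$. There are at most $2m$ nonzero coefficients, each of size at most $2/m$. By Hoeffding's inequality, (11) exceeds $\nu/2$ in absolute value with probability at most
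$$2\exp\Big(-\frac{m\nu^2}{64\theta^4}\Big)\le2T^{-2^{-18}/c_0^2}.$$
Call the signs *good* if this happens for no pair. Only the pairs with $i,i'<N$ matter, and there are at most $T^4$ of them. So the probability of bad signs can be made smaller than any given constant by the choice of $c_0$.

For good signs, all pairs satisfy
$$\|z^j_{i+1}-z^{j'}_{i'+1}\|\le\|z_i^j-z_{i'}^{j'}\|.\tag{12}$$
Indeed, for distinct pairs with $\min(i,i')<N$, the first component of the squared distance grows by at most $\nu$, and the second drops by at least $\nu$. In all other cases both sides vanish.

*Step 2: slowing down.* For $p\ge0$, put
$$s_p^j=L^{-1/2}\big(z^j_{\lfloor(p+l)/L\rfloor}\big)_{0\le l<L}.$$
Passing from $p$ to $p+1$ shifts the blocks, removes $z^j_{\lfloor p/L\rfloor}$ and appends its successor. So by (12), the assignment $s^j_p\mapsto s^j_{p+1}$ is well defined and nonexpansive for good signs. Also $\|s_p^j\|\le1/4$.

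Let $w$ be the unit vector with entry $L^{-1/2}$ at coordinate $k=0$ of each block. For $p=iL+l$ with $0\le l<L$,
$$\langle w,s_p^j\rangle=\theta\big((1-l/L)\,\xi_i^j+(l/L)\,\xi^j_{i+1}\big).\tag{13}$$

*Step 3: the model.* Add new orthonormal directions $f_0,\dots,f_{2T}$. The total dimension is $O(T^2)$. For every orbit point $x$, including $0$, define
$$g(s_p^j)=s^j_{p+1},\qquad g(x\pm\tfrac12f_j)=s_0^j.$$
All images lie in the ball of radius $1/4$. If at least one of two arguments involves some $f_j$, then either they are at distance at least $1/2$ or they have the same image. So for good signs $g$ is nonexpansive, and it extends to a nonexpansive map of the whole space [Kirszbraun, 1934].

Let $S_1=\frac12f_0$. Let $\eta_t=0$ with probability $1-\tau^2$, and otherwise let $\eta_t$ be uniform on $\{\pm\frac12f_j:1\le j\le2T\}$. All states stay in the unit ball. We call time 1, and each time with $\eta_t\ne0$, a *launch* of the corresponding orbit $j$.

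In setting (N), take $h(s)=\langle w,s\rangle$. In setting (K), take $h(s)=\langle w,s\rangle e^{-\|s\|^2/2}$, which has norm one by the power series expansion of the kernel. Along the trajectory, the extra factor lies in $[1/2,1]$ and does not depend on the signs.

*Step 4: the Bayes risk.* The rule "follow the most recently launched orbit" defines a law for the observations for all signs, good or bad. We first average the risk over all signs. Since $|h(S_t)|\le\theta$, we may assume $|\widehat Y_t|\le\theta$.

Call a launch at time $t_0\le T/2$ *clean* if its orbit $j$ has not been launched before and no launch occurs in the next $q^3L$ steps. The expected number of launches up to time $T/2$ is at least $\kappa T/4$. Each is clean with probability at least $\frac12\cdot\frac34$, by (10).

Condition on the whole state noise, and fix a clean launch. Consider a time
$$t=t_0+1+iL+l,\qquad0\le i<q^3,\quad L/2\le l<L.$$
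Condition also on all signs except $\xi^j_{i+1}$. By (13), flipping this sign changes $h(S_t)$ by at least $\theta/2$. It changes the means of fewer than $L$ earlier observations, each by at most $2\theta$. By (10) and Pinsker's inequality, the two laws of $(Y_1,\dots,Y_{t-1})$ are within total variation distance $1/2$. The conditional mean squared error at time $t$ is therefore at least $\frac14(\theta/2)^2\cdot\frac12=\theta^2/32$.

Each clean launch supplies $q^3L/2\ge1/(512\kappa)$ such times, and different clean launches supply disjoint sets of times. So the risk averaged over the signs is at least $c_1\theta^2$, with $c_1$ independent of $c_0$.

Bad signs contribute at most $4\theta^2$ times their probability. Choose $c_0$ so that this is at most $c_1\theta^2/2$. Then some good choice of signs has
$$\mathcal R_T\ge c_1\theta^2/2\ge c\,(\sigma^2\kappa)^{2/5}/\sqrt{\log T}.\qquad∎$$

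## B Complexities of Nonexpansive Models

In this appendix, $\gamma$ is a standard Gaussian vector and $\xi$ is a vector of independent uniform signs. We use three standard facts [Ledoux and Talagrand, 1991].

- *Sudakov's inequality.* A bounded set $B$ can be covered by $\exp(C\omega^2/\varrho^2)$ Euclidean balls of radius $\varrho$, where $\omega=\mathbb E\sup_{z\in B}\langle\gamma,z\rangle$.
- *Dudley's inequality.* For $B\subset\mathbb R^n$, we have $\omega\le C\sqrt n\int_0^\infty\sqrt{\log\mathcal N(\beta,B)}\,d\beta$.
- *The contraction principle.* For a seminorm $R$ and scalars $b_t$, we have $\mathbb ER((b_t\xi_t)_t)\le\max_t|b_t|\cdot\mathbb ER(\xi)$.

We also use Theorem 1.1 of Krahmer et al. [2014], with isometry constant $1/2$. It provides an absolute constant $C_1\ge1$ with the following property. Let $\Omega\subset\mathbb Z_N$ be a fixed set of size $M\ge C_1q\log^2q\log^2N$. Then, with probability at least $1-N^{-\log N\log^2q}$, every $v$ with at most $q$ nonzero entries satisfies
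$$\sum_{t\in\Omega}(\xi*v)_t^2\le\tfrac32M\|v\|_2^2,\tag{14}$$
where $*$ is cyclic convolution.

For a sequence $b$ on $[0,n)$, extended by zero, write $(v\star b)_t=\sum_kv(k)b_{t+k}$. Given $m$ and $q$, define the seminorm
$$R(b)=\max_{I,v}\Big(\sum_{t\in I}(v\star b)_t^2\Big)^{1/2}.$$
The maximum is over dyadic intervals $I$ of length $m$, and over $v$ supported in $(-n,n)$ with $\|v\|_2\le1$ and at most $q$ nonzero entries.

**Lemma 2.** *If $m\le q$ and $3\le q\le n+2$, then $\mathbb ER(\gamma1_A)\le C\sqrt q\,\Lambda^{5/2}$ for every $A\subset[0,n)$.*

*Proof.* Take $N=C_0n^2$ and $M=\lceil C_1q\log^2q\log^2N\rceil$, where the integer $C_0\ge3$ is an absolute constant large enough that $M\le N$. The integers in $(-n,2n)$ are distinct modulo $N$. So $R$ extends to a seminorm on $\mathbb R^{\mathbb Z_N}$, and $v\star b$ is the cyclic convolution of $b$ with the reflection of $v$.

Enlarge each $I$ to a set of size $M$. By (14) and a union bound, $R(\xi)\le\sqrt{3M/2}$ with probability at least $1-1/n$. Always $R(\xi)\le\sqrt{mq}\le3n$. Hence $\mathbb ER(\xi)\le C\sqrt q\,\Lambda^2$.

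Now write $\gamma_t=|\gamma_t|\xi_t$, and apply the contraction principle with $\mathbb E\max_{t\in A}|\gamma_t|\le C\sqrt\Lambda$. ∎

**Proof of Theorem 3.** Put $\beta=\alpha/(2\sqrt\Lambda)$. If $\beta n<1$, a grid in $[-1,1]^n$ gives entropy at most $n\log(3/\beta)\le3\beta^{-2}$, which suffices. So assume $\beta n\ge1$, and put $q=\lceil\beta n\rceil+2\le4\beta n$.

Let $y_t=\langle w,x_t\rangle$ be an element of $\mathcal K_n(V)$. Define
$$\Delta(t,u)=\langle x_{t+1},x_{u+1}\rangle-\langle x_t,x_u\rangle\qquad(0\le t,u\le n-2),$$
and $\Delta=0$ elsewhere. For an interval $J$, put
$$\rho(J)=\sum_{t\in J}\sum_u|\Delta(t,u)|,\qquad v_J(k)=\sum_{t\in J}\Delta(t,t+k).$$
Then $\rho([0,n))\le nV$ and $\|v_J\|_1\le\rho(J)$. Since the sum defining $v_J(k)$ telescopes, we also have $\|v_J\|_\infty\le2$.

*Step 1: an adaptive partition.* We use a stopping rule in the style of Birman and Solomjak [1967]. For a dyadic interval $I=[p,p+m)$, let $I^+=[p,p+2m)$. Call $I$ *regular* if $m=1$, or if
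$$m\le\beta n,\qquad I^+\subset[0,n),\qquad\rho(I^+)\le\beta n.$$
The maximal regular intervals partition $[0,n)$.

At each length, at most $3V/\beta$ dyadic intervals are irregular. Indeed, if the length exceeds $\beta n$, there are at most $1/\beta$ intervals in all. Otherwise one interval violates the second condition, and at most $2V/\beta$ violate the third. Every maximal regular interval has an irregular parent. So the partition has at most $K=6V/\beta$ intervals of each length.

Fix a length $m$ and a family $\mathcal I$ of at most $K$ dyadic intervals of that length, with union $A$. In Steps 2–4 we cover the restrictions $y|_A$ that arise from trajectories for which every $I\in\mathcal I$ is regular.

*Step 2: averaging over shifts.* Let $b\in\mathbb R^A$, extended by zero. For $0\le j<m$, define
$$Q_j=\Big\|\sum_{t\in A}b_tx_{t+j}\Big\|^2,\qquad F_I(b)=\sup_\omega\Big|\sum_{t\in I}b_te^{i\omega t}\Big|,\qquad F(b)=\sqrt2\sum_{I\in\mathcal I}F_I(b).$$
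Plancherel's identity, applied to the restriction of $\mathbf x$ to $I^+\cap[0,n)$, gives
$$\sum_{j<m}\Big\|\sum_{t\in I}b_tx_{t+j}\Big\|^2\le2m\,F_I(b)^2.$$
By Minkowski's inequality, $\frac1m\sum_jQ_j\le F(b)^2$. Fix $j<m$ with $Q_j\le F(b)^2$.

*Step 3: undoing the shift.* If $m=1$, then $j=0$ and there is nothing to undo. Otherwise, expanding the squares gives
$$Q_j-Q_0=\sum_{t\in A}b_t\,(v_{[t,t+j)}\star b)_t.$$
For $t\in I$, the interval $[t,t+j)\subset I^+$ is a disjoint union of at most $2\Lambda$ dyadic intervals, and $v_J$ is additive in $J$. Two applications of the Cauchy–Schwarz inequality, as in the Rademacher–Menshov argument, give
$$|Q_j-Q_0|^2\le2\Lambda\|b\|_2^2\sum_{I\in\mathcal I}\ \sum_{\substack{J\subset I^+\\ J\text{ dyadic}}}\ \sum_{t\in I}(v_J\star b)_t^2.\tag{15}$$

Each $v_J$ here lies in the polytope $\{\|v\|_\infty\le2,\ \|v\|_1\le\rho(J)\}$, and $\rho(J)\le\beta n$. An extreme point of this polytope has at most one coordinate with absolute value in $(0,2)$. It therefore has at most $q$ nonzero entries, and its squared Euclidean norm is at most $2\rho(J)$. By convexity,
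$$\sum_{t\in I}(v_J\star b)_t^2\le2\rho(J)R(b)^2.$$
Furthermore,
$$\sum_{I\in\mathcal I}\sum_{J\subset I^+}\rho(J)\le\Lambda\sum_{I\in\mathcal I}\rho(I^+)\le2\Lambda nV.$$
Substituting into (15), we obtain in all cases
$$Q_0\le F(b)^2+3\Lambda\sqrt{nV}\,R(b)\|b\|_2.$$
Since $\langle b,y\rangle\le\sqrt{Q_0}$, the arithmetic–geometric mean inequality yields
$$\langle b,y\rangle\le G(b)+\beta\sqrt n\,\|b\|_2,\qquad\text{where }\ G(b)=F(b)+\frac{\Lambda\sqrt V}\beta R(b).\tag{16}$$
The norm $G$ does not depend on the trajectory.

*Step 4: duality.* Let $B\subset\mathbb R^A$ be the compact convex set with support function $G$. Inequality (16) holds for every $b$, so $y|_A$ lies within Euclidean distance $\beta\sqrt n$ of $B$.

By Bernstein's inequality for trigonometric polynomials, the supremum in $F_I$ is at most twice the maximum over a grid of $O(m)$ frequencies. Hence $\mathbb EF_I(\gamma)\le C\sqrt{m\Lambda}$. Since $|\mathcal I|\le K$ and $|\mathcal I|m\le n$, we get $\mathbb EF(\gamma)\le C\sqrt{Kn\Lambda}$. With Lemma 2 this gives
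$$\mathbb EG(\gamma1_A)\le C\sqrt{Vn/\beta}\;\Lambda^{7/2}.$$
By Sudakov's inequality, $B$ is covered by $\exp(CV\beta^{-3}\Lambda^7)$ balls of radius $\beta\sqrt n$. The restrictions $y|_A$ are covered by the same number of balls of radius $2\beta\sqrt n$.

*Step 5: assembling the cover.* There are $\Lambda$ lengths $m$, and at most $(n+1)^K$ families $\mathcal I$ for each. For every possible partition, take the product of the covers from Step 4. The sets $A$ are disjoint, so the total error is at most $2\beta\sqrt{\Lambda n}=\alpha\sqrt n$. The logarithm of the number of centers is at most
$$\Lambda\big(K\log(n+1)+CV\beta^{-3}\Lambda^7\big)\le CV\alpha^{-3}\Lambda^{10}.\qquad∎$$

**Proof of Theorem 4(i).** We first cover $\mathcal M_n(W)$. Put $\beta=\alpha/(\Lambda+1)$ and $\rho_I=r(\mathbf x^I)^2+V(\mathbf x^I)$.

If $\rho_I\le\beta^2$, replace the term indexed by $I$ with zero and set $k_I=0$. This costs at most $\beta$ at each point of $I$. Otherwise set $k_I=\lceil\rho_I/\beta^2\rceil$. Then $\sum_Ik_I\le2W/\beta^2$. There are $2n-1$ dyadic intervals, so the vector $(k_I)$ takes at most $(2n)^{2W/\beta^2}$ values.

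Fix this vector. For $k_I>0$, put $\bar\rho=k_I\beta^2$ and $\bar r=\min(2,\sqrt{\bar\rho})\ge\beta$. The trajectory $\mathbf x^I/\bar r$ has radius at most 1 and variation at most $\bar\rho/\bar r^2$, and this last number is at least 1. Apply Theorem 3 at scale $\beta/\bar r$. It covers the term indexed by $I$ to Euclidean accuracy $\beta\sqrt{|I|}$, with entropy at most
$$C\,\frac{\bar\rho}{\bar r^2}\Big(\frac{\bar r}\beta\Big)^3\Lambda^{10}\le2C\,k_I\beta^{-1}\Lambda^{10}.$$
Also round $y^*$ to accuracy $\beta$. The constant and each of the $\Lambda$ lengths contribute an error of at most $\beta\sqrt n$, for a total of at most $\alpha\sqrt n$. Summing the entropies gives
$$\log\mathcal N(\alpha,\mathcal M_n(W))\le CW\alpha^{-3}\Lambda^{13}.$$

The 1-Lipschitz maps of $[-1,1]$ into itself have entropy at most $C/\alpha$ at scale $\alpha$ in the supremum norm. Hence
$$\log\mathcal N(\alpha,\mathcal U_n(W))\le H\alpha^{-3}\quad\text{for all }0<\alpha\le1,\qquad\text{where }H=CW\Lambda^{13}.$$

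It remains to pass to the convex hull, which preserves entropy exponents larger than 2 (compare Carl et al. [1999]). Choose an $\alpha/2$-cover $\mathcal U_0\subset\mathcal U_n(W)$ with at most $\mathcal N(\alpha/4,\mathcal U_n(W))$ elements. By Dudley's inequality,
$$\mathbb E\max_{z\in\mathcal U_0}\langle\gamma,z\rangle\le C\sqrt{nH}\int_0^1\max(x,\alpha/4)^{-3/2}\,dx\le C\sqrt{nH/\alpha}.$$
The left-hand side is unchanged when $\mathcal U_0$ is replaced by its convex hull. Sudakov's inequality thus gives $\log\mathcal N(\alpha/2,\operatorname{conv}\mathcal U_0)\le CH\alpha^{-3}$. Every point of $\mathcal Y_n(W)$ lies within $\alpha\sqrt n/2$ of $\operatorname{conv}\mathcal U_0$, which completes the proof. ∎
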